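\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,xspace}

\newcommand{\alg}{\texttt{SoftCut}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Federated Optimization with Rank-Deficient Clients:\\
Client Sampling and Curvature Have Additive Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study federated optimization in $\R^d$ with $N$ convex, $L$-smooth clients whose average is $\mu$-strongly convex, when $s$ random clients answer in each round. The usual reason for assuming strong convexity only on average is that the local objectives are rank-deficient. We show that this deficiency saves communication even when few clients participate. If every local objective has rank at most $q$, then with $\kappa=L/\mu$,
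\[
\tilde{\mathcal O}\Bigl(\frac Ns+\frac{\sqrt{N\kappa}}{s}+\min\bigl\{\sqrt\kappa,\ (q\kappa)^{1/3},\ d\bigr\}\Bigr)
\]
rounds suffice. Accelerated variance reduction has $\sqrt\kappa$ as its last term. The objectives need not be quadratic, and the server sees only sums over the sampled clients. We prove a lower bound for aggregated first-order methods that matches this up to logarithms whenever $\kappa\le Nq^2$. Without a rank restriction, we determine the complexity up to logarithms for all $N,s,\kappa,d$. Stochastic gradients of convex sample losses add only the statistical term $\sigma^2/(\mu s\epsilon)$. The upper bounds come from a new cutting-plane method whose cuts need to be valid only in expectation.
\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server fits one model to data that remain with many clients~\cite{fedavg}. The task is to minimize
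\[
\bar f(x)=\frac1N\sum_{i=1}^N f_i(x),
\]
where only client $i$ can evaluate $f_i$. Communication rounds are the main cost, and only a small cohort of $s$ clients is available in each round.

Dai and Yan~\cite{daiyan} analyze \texttt{FedDyn}~\cite{feddyn} and \texttt{SCAFFOLD}~\cite{scaffold} under \emph{averaged strong convexity} (ASC): each $f_i$ is convex and $L$-smooth, and $\bar f$ is $\mu$-strongly convex. For both methods they obtain $\mathcal O((N/s+\kappa)\log(1/\epsilon))$ rounds, where $\kappa=L/\mu$. They ask whether \texttt{FedDyn} can depend more mildly on $\kappa$, and they note the absence of a matching lower bound. Their motivation for ASC is rank deficiency. A client that fits a linear model to $q$ samples has an objective that varies in only $q$ directions.

We ask how many rounds such clients need if the method may be chosen freely. Two lines of work give partial answers. Accelerated variance reduction tolerates client sampling and has complexity $N/s+\sqrt{N\kappa}/s+\sqrt\kappa$, but this bound does not improve with low rank. Conjugate gradients and cutting planes can beat $\sqrt\kappa$ when few directions are strongly curved, but they need accurate gradients. Supplying these by waiting for every client multiplies their cost by $N/s$.

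We show that the cost of sampling and the cost of curvature add. For instance, take $q=\mathcal O(1)$, $\kappa=N$ and $s=N^{2/3}$, and ignore logarithms. The bound of~\cite{daiyan} is $N$ rounds. A method that needs $\kappa^{1/3}$ exact gradients takes $N^{2/3}$ rounds, and accelerated variance reduction takes $N^{1/2}$. Our method takes $N^{1/3}$, which is optimal among aggregated first-order methods.

The contributions are the following.
\begin{enumerate}
\item \textbf{An additive upper bound under ASC.} We introduce \alg, which needs
\[
\tilde{\mathcal O}\Bigl(\frac Ns+\frac{\sqrt{(N-s)\kappa}}{s}+T_M+\frac{\sigma^2}{\mu s\epsilon}\Bigr)
\]
rounds (Theorem~\ref{thm:upper}). Here $\sigma^2$ is the variance of the local gradients. The term $T_M$ depends only on $\mu$ and the eigenvalues of an unknown matrix $M$ that bounds the curvature of $\bar f$. For clients of rank $q$ it is $\tilde{\mathcal O}(\min\{\sqrt\kappa,(q\kappa)^{1/3},d\})$.
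\item \textbf{A lower bound under ASC.} For exact local gradients, we show that no aggregated first-order method improves on this by more than logarithmic factors when $\kappa\le Nq^2$ (Theorem~\ref{thm:lower}). The hard instances are least-squares problems.
\end{enumerate}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} presents the method and both theorems. Section~\ref{sec:conclusion} lists limitations. The proofs are in the appendices.

\section{Related Work}\label{sec:related}

\texttt{SCAFFOLD} handles partial participation with the control variates of SAGA~\cite{saga}. \texttt{FedDyn} coincides with minibatch Point-SAGA, whose complexity is $N/s+\sqrt{N\kappa/s}$ for strongly convex clients~\cite{condat}. Minibatch Katyusha~\cite{katyusha} gives $N/s+\sqrt{N\kappa}/s+\sqrt{\bar L/\mu}$ if a full pass counts as $N/s$ rounds. Here $\bar L$ is the smoothness constant of $\bar f$, which can be of order $L$ even when all clients have rank one. The standard lower bounds~\cite{arjevani,woodworth} place no restriction on the ranks.

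Faster rates are known with exact gradients. On quadratics, conjugate gradients benefit from isolated large eigenvalues~\cite{axelsson}. Liu et al.~\cite{liu} prove a cube-root complexity, with a lower bound, for quadratics of bounded trace. They also treat nonquadratic functions with Lipschitz Hessians. The center-of-gravity method needs $\tilde{\mathcal O}(d)$ gradients for any convex function~\cite{ny,bv}, and Gladin~\cite{gladin} adapts cutting planes to low-dimensional gradient structure. For optimization over $\ell_1$ balls with Euclidean smoothness, see~\cite{martinez,loginov}; in particular, \cite{martinez} combines acceleration and cuts to obtain a cubic rate. Dong et al.~\cite{dong} minimize sums of low-dimensional functions with nearly linearly many queries, but their method knows the subspaces and chooses which summand to query. Our contribution is to obtain rates of this kind from random cohorts and noisy gradients.

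The closest work on noisy cuts is that of Marsden et al.~\cite{marsden}. Their complexity is the dimension plus a noise term when the noise is isotropic. Under a variance bound alone, their noise term is multiplied by $d$. The noise caused by sampling low-rank clients need not be isotropic. We use instead the fact that each sampled function is convex.

Several ingredients of our method are borrowed. The three-point coupling with a randomly refreshed anchor comes from~\cite{katyusha,loopless}, and its combination with learned control variates from~\cite{adiana}. Exponential weights with a Gaussian prior are known to reproduce gradient descent~\cite{hoeven}. Our trial step is an extragradient step~\cite{korpelevich} on a contracted objective~\cite{doikov}. Piecewise-linear models of sampled convex losses appear in~\cite{asi}, and the majority selection rule is from~\cite{ny}. The lower bound adapts the smallest-eigenvalue argument of Braverman et al.~\cite{braverman}.

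\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $\|v\|_C^2=v^\top Cv$, $t_+=\max\{t,0\}$ and $\log_+t=(\log t)_+$. For a random vector, $\Var(Y)=\E\|Y-\E Y\|^2$. The Bregman divergence of a differentiable function is
\[
D_f(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}.
\]
The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide factors polylogarithmic in the problem parameters.

In every round, a cohort $S\subseteq[N]$ of size $s$ is drawn uniformly and independently of the past. Each client in the cohort draws a fresh independent sample $\xi_i$. It may evaluate its sample loss $\ell_i(\cdot\,;\xi_i)$ and the gradient of that loss at the points broadcast in the round.

\begin{assumption}[Convex Smooth Local Losses]\label{ass:local}
Each $\ell_i(\cdot\,;\xi):\R^d\to\R$ is convex and $L$-smooth. For all $i$ and $x$,
\[
\E\,\ell_i(x;\xi)=f_i(x),\qquad \E\,\nabla\ell_i(x;\xi)=\nabla f_i(x),\qquad \Var(\nabla\ell_i(x;\xi))\le\sigma^2 .
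\]
\end{assumption}
Exact local gradients correspond to $\ell_i=f_i$ and $\sigma=0$.

\begin{assumption}[ASC]\label{ass:asc}
The function $\bar f$ is $\mu$-strongly convex. Its minimizer is denoted by $x^*$.
\end{assumption}

A symmetric matrix $M$ is a \emph{curvature bound} if $D_{\bar f}(y,x)\le\frac12\|y-x\|_M^2$ for all $x,y$. The matrix $LI$ is always one, and ASC forces $M\succeq\mu I$. If $\nu_1,\dots,\nu_d$ are the eigenvalues of $M$, put
\begin{equation}\label{eq:TM}
T_M=\min\Bigl\{T\ge1:\ \sum_{k=1}^d\log_+\frac{\nu_k}{\mu T^2}\le T\Bigr\}.
\end{equation}
The inequality in~\eqref{eq:TM} then holds for every $T\ge T_M$.

We say that $f_i$ has \emph{rank at most $q$} if $f_i(x)=f_i(\Pi_ix)$ for an orthogonal projector $\Pi_i$ of rank at most $q$. Under ASC this requires $d\le qN$.

\begin{remark}\label{rem:TM}
If all clients have rank at most $q$, then $M=\frac LN\sum_i\Pi_i$ is a curvature bound with $M\preceq LI$ and $\operatorname{tr}M\le qL$. The sum in~\eqref{eq:TM} vanishes at $T=\sqrt\kappa$. It is also at most $q\kappa/T^2$ and at most $d\log\kappa$. Hence
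\begin{equation}\label{eq:TMrank}
T_M\le\min\bigl\{\sqrt\kappa,\ (q\kappa)^{1/3},\ 1+d\log\kappa\bigr\}.
\end{equation}
Exact low rank is not necessary. For $T\ge1$ the $k$th summand is at most $(\nu_k-\mu)/(\mu T^2)$, so $T_M\le\max\{1,(\operatorname{tr}(M-\mu I)/\mu)^{1/3}\}$. For logistic regression with feature norms at most $1$ and average ridge parameter $\mu\le1$, this gives $T_M\le\mu^{-1/3}$, however many samples the clients hold.
\end{remark}

\section{Soft Cutting Planes under Averaged Strong Convexity}\label{sec:theory}

The server represents its knowledge of $x^*$ by a probability density $\pi$ on $\R^d$. The density is \emph{$1/\omega$-strongly log-concave}, meaning that $-\log\pi(u)-\|u\|^2/(2\omega)$ is convex. Let $\bar z$ and $\bar C$ be its mean and covariance, and fix $\zeta=10^{-4}$. A \emph{moment estimate} of $\pi$ is any pair $(z,C)$ with
\[
\|z-\bar z\|_{\bar C^{-1}}\le\zeta,\qquad \bar C\preceq C\preceq2\bar C .
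\]
The analysis rests on the following inequality.

\begin{lemma}[Key Inequality for Soft Cuts]\label{lem:key}
Let $\pi$ be $1/\omega$-strongly log-concave, with moment estimate $(z,C)$. Let $g,\tilde g\in\R^d$ and $a>0$ satisfy $a\|\tilde g\|_C\le\zeta$, and put $z'=z-12aC\tilde g$. Let $X$ be an affine function with $X(z)\le0\le X(z')$. Put $m=X(z')$ and $\beta=1/(1+100m)$. Then $\|z'-z\|\le17\zeta\sqrt\omega$ and
\[
\log\E_{u\sim\pi}\exp\bigl(-a\ip{g}{u-z}-\beta X(u)_+\bigr)\le5\zeta^2+2a^2\omega\|g-\tilde g\|^2-\frac{1-\beta}{30}.
\]
\end{lemma}

\noindent\textbf{Proof strategy under partial participation.}
A halfspace computed from one cohort may exclude $x^*$, so we never discard a region. We multiply $\pi$ by two factors instead. The first has a linear exponent given by an unbiased gradient, and its errors average out. The second is the \emph{soft cut} $e^{-\beta X_+}$, where $X$ is the scaled difference between two tangent planes of the same sampled function. Because that function is convex, the expected penalty on $x^*$ is covered by Bregman terms already present in the accelerated analysis.

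The second tangent is taken at a trial point. If the sampled function is nearly linear along the trial step, then $\beta\approx1$ and the step reduces the objective. Otherwise, Lemma~\ref{lem:key} shows that the cut removes a constant fraction of the mass of $\pi$. A relative entropy limits how often this can happen, and its initial value produces the term $T_M$. Lemma~\ref{lem:key} is proved in Appendix~\ref{app:prelim}.

\subsection{SoftCut}

The method is given $x^0,\mu,L,\sigma$, an accuracy $\epsilon$, a number $\bar T\ge T_M$, and a number $\Delta\ge\epsilon$ such that
\begin{equation}\label{eq:Delta}
\Delta\ge2\bigl(\bar f(x^0)-\bar f(x^*)\bigr)+\frac1{LN}\sum_{i=1}^N\|\nabla f_i(x^0)\|^2 .
\end{equation}
It is not given $M$. It runs $J=\lceil\log_2(20\Delta/\epsilon)\rceil$ stages, with parameters
\begin{equation}\label{eq:params}
\eta_j=\frac{2^{j+5}}\Delta,\qquad
T_j=\max\Bigl\{\bar T,\ \frac{4N}s,\ 2^{11}\frac{\sqrt{(N-s)\kappa}}s,\ 2^{15}\frac{\eta_j\sigma^2}{\mu s}\Bigr\}.
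\end{equation}
The total number of iterations is capped at $t_{\max}=\lceil10^{12}\sum_{j<J}T_j\rceil$. Let $n$ be the least odd integer with $2^n\ge2\kappa t_{\max}$. Given $n$ vectors, the \emph{majority rule} finds the smallest closed ball that is centered at one of them and contains more than half of them, and returns its center.

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\begin{algorithmic}[1]
\small
\State Set $x=w=x^0$, $h=0$, $\lambda_i=0$ for $i\in[N]$, and $\rho=s/(8N)$.
\For{$j=0,\dots,J-1$}
 \State Set $\eta=\eta_j$, $T=T_j$, $\tau=1/T$, $\omega=1/(\mu\eta T)$ and $\pi=\mathcal N(x,\omega I)$.
 \Loop
  \State If $t_{\max}$ iterations have already been started, return $x$.
  \State Take a moment estimate $(z,C)$ of $\pi$. Set $p=\tau z+\rho w+(1-\tau-\rho)x$.
  \State \textbf{Pilot rounds:} in each of $n$ rounds, obtain $h+\frac1s\sum_{i\in S}(\nabla\ell_i(p;\xi_i)-\lambda_i)$.
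  \State Select $\tilde g$ from these $n$ vectors by the majority rule.
  \State Set $\alpha=\min\{1,\zeta/(\eta\|\tilde g\|_C)\}$, $a=\alpha\eta$, $z'=z-12aC\tilde g$ and $y=p+\tau(z'-z)$.
  \State With probability $\alpha/(40T)$, end the stage.\label{line:stop}
  \State \textbf{Main round:} broadcast $p,y,\alpha$. With $F=\frac1s\sum_{i\in S}\ell_i(\cdot\,;\xi_i)$, obtain
  \[
  g=h+\nabla F(p)-\frac1s\sum_{i\in S}\lambda_i,\qquad v=\nabla F(y)-\nabla F(p),\qquad m=aT\,D_F(y,p).
  \]
  \State \textbf{Client update:} each $i\in S$ sets $\lambda_i\gets(1-\alpha)\lambda_i+\alpha\nabla\ell_i(p;\xi_i)$.
  \State \textbf{Server update:} set $\beta=1/(1+100m)$, $X(u)=m+a\ip v{u-z'}$, and
  \[
  h\gets h+\alpha\frac sN(g-h),\qquad \pi(u)\gets\frac1Z\,\pi(u)\exp\bigl(-a\ip g{u-z}-\beta X(u)_+\bigr).
  \]
  \State With probability $\alpha(\rho+\tau/2)$, set $w\gets x$.
  \State Set $x\gets(1-\alpha)x+\alpha\bigl((1-\beta)p+\beta y\bigr)$.
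 \EndLoop
\EndFor
\State Return $x$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, $Z$ is the normalizing constant, $\alpha=1$ if $\tilde g=0$, and all coins are fresh. The identity $h=\frac1N\sum_i\lambda_i$ is preserved. Each client stores one vector. In each round the server receives at most two vectors and one scalar, all summed over the cohort.

\begin{theorem}[{\normalfont\alg} under ASC]\label{thm:upper}
Let Assumptions~\ref{ass:local} and~\ref{ass:asc} hold, let $1\le s\le N$, and let $\bar T\ge T_M$ for some curvature bound $M$. Let $\Delta\ge\epsilon$ satisfy~\eqref{eq:Delta}, and put
\[
R_0=\Bigl(\frac Ns+\frac{\sqrt{(N-s)\kappa}}s+\bar T\Bigr)\log\frac{2\Delta}\epsilon+\frac{\sigma^2}{\mu s\epsilon}.
\]
Then \alg uses $\mathcal O(R_0\log(2\kappa R_0))$ rounds, with an absolute implied constant. With probability at least $9/10$, its output $\hat x$ satisfies
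\[
\frac\mu2\|\hat x-x^*\|^2\le\bar f(\hat x)-\bar f(x^*)\le\epsilon .
\]
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Applying the majority rule to $\mathcal O(\log(1/\gamma))$ independent runs reduces the failure probability to $\gamma$, at the price of a factor $3$ in the bound on $\|\hat x-x^*\|$.

\medskip\noindent\textbf{Consequences of the upper bound.}
\begin{itemize}
\item \textbf{Rank-deficient clients.} For clients of rank at most $q$ and exact gradients, \eqref{eq:TMrank} gives the round complexity
\begin{equation}\label{eq:rankupper}
\tilde{\mathcal O}\Bigl(\frac Ns+\frac{\sqrt{N\kappa}}s+\min\bigl\{\sqrt\kappa,(q\kappa)^{1/3},d\bigr\}\Bigr).
\end{equation}
\item \textbf{Linear speedup.} If each sampled client averages $K$ independent losses, the statistical term becomes $\sigma^2/(\mu sK\epsilon)$, and the other terms are unchanged. This is the order needed even to estimate a Gaussian mean.
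\item \textbf{A single stochastic objective.} Take $N=s=1$, and suppose the objective is only convex, with a minimizer within distance $r$ of $x^0$. Add $\frac\epsilon{2r^2}\|x-x^0\|^2$ to each loss. Then $\tilde{\mathcal O}(d+\sigma^2r^2/\epsilon^2)$ samples give accuracy $2\epsilon$, and $L$ appears only in logarithms. This is the additive form of~\cite{marsden} without isotropy. Our oracle is stronger than theirs, since it evaluates one convex sample at two points.
\end{itemize}

\subsection{A Lower Bound}

An \emph{aggregated first-order method} works as follows. In each round the server broadcasts at most two points, and the sampled clients evaluate $f_i$ and $\nabla f_i$ at them. The server learns the cohort, and the numbers $f_i(u)$ and $\ip{\nabla f_i(u)}{u'}$ for every sampled client $i$ and all points $u,u'$ of that round. It also receives at most two vectors. Each is a linear combination, with coefficients chosen by the server, of all gradients evaluated so far. The server may be randomized and has unlimited computing power. With exact gradients, \alg is such a method.

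\begin{theorem}[Lower bound under ASC]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le s\le N$, $\kappa=L/\mu\ge1$ and $1\le q\le d\le qN$. Consider all instances of dimension at most $d$ that satisfy ASC and have convex $L$-smooth clients of rank at most $q$. Suppose that an aggregated first-order method uses $R$ rounds and, on each such instance, achieves $\|\hat x-x^*\|\le\frac12\|x^*\|$ with probability at least $1-10^{-4}$. Then
\[
R\ge c\Bigl(\frac Ns\min\Bigl\{q,\ 1+\sqrt{\frac\kappa N}\Bigr\}+\min\bigl\{\sqrt\kappa,(q\kappa)^{1/3},d\bigr\}\Bigr).
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. For each hard family, a single choice of $\Delta$ and $\epsilon$ with $\Delta/\epsilon=\mathcal O(N+\kappa)$ suffices in Theorem~\ref{thm:upper}. The two theorems can therefore be compared up to powers of $\log(N\kappa)$.

\medskip\noindent\textbf{Consequences of the two bounds.}
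\begin{itemize}
\item \textbf{Optimality for low rank.} If $\kappa\le Nq^2$, then~\eqref{eq:rankupper} is optimal up to logarithms. This includes every problem with $q$ samples per client whose condition number is at most the total number of samples.
\item \textbf{All dimensions and cohort sizes.} Without a rank restriction, so that $q=d$, the complexity of aggregated first-order methods is
\[
\tilde\Theta\Bigl(\frac Ns\min\Bigl\{d,\ 1+\sqrt{\frac\kappa N}\Bigr\}+\min\{d,\sqrt\kappa\}\Bigr).
\]
For $\kappa\le Nd^2$ the upper bound is~\eqref{eq:rankupper}. For larger $\kappa$, run the full-participation version of \alg and repeat each broadcast until every client has answered. With high probability this takes $\tilde{\mathcal O}(dN/s)$ rounds.
\end{itemize}

\section{Conclusions}\label{sec:conclusion}

Under ASC, client sampling and the curvature of the global objective contribute separate terms to the round complexity. For rank-deficient clients, the curvature term falls from $\sqrt\kappa$ to $(q\kappa)^{1/3}$, and this holds beyond quadratics.

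The result concerns communication only. The constants are very large, and no experiments are reported. The server must estimate the moments of an explicit log-concave density. Constant accuracy suffices, so sampling methods~\cite{lv} apply, but we do not count this work. The lower bound does not cover methods with several local steps or proximal solves. A gap also remains for small cohorts when $\kappa>Nq^2$ and $q\ll d$. Finally, we do not know whether the logarithmic factor spent on pilot rounds can be removed.

\appendix

\section{Preliminary Lemmas}\label{app:prelim}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] If $f$ is convex and $L$-smooth, then $\|\nabla f(y)-\nabla f(x)\|^2\le2LD_f(y,x)$~\cite{nesterov}.
\item[(F2)] A $1/\omega$-strongly log-concave density has covariance $\bar C\preceq\omega I$~\cite{bl}. The same holds after any linear tilt, so $\log\E_\pi e^{\ip b{u-\bar z}}\le\omega\|b\|^2/2$ for all $b$.
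\item[(F3)] Marginals of log-concave densities are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$. It satisfies $\Prob(Y\ge0)\ge1/e$ and $\Prob(|Y|>t)\le e^{1-t}$~\cite[Section 5]{lv}.
\end{enumerate}
The tail bound in (F3) gives $\E|Y|^k\le e\,k!$. Thus, for $|t|\le1/7$,
\begin{equation}\label{eq:lc}
\E e^{tY}\le1+\frac{t^2}2+\frac{e|t|^3}{1-|t|}\le1+t^2,\qquad\text{and also}\qquad \Prob\bigl(Y\ge\tfrac16\bigr)\ge\frac1e-\frac16>\frac15 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $\bar C^{-1}\preceq2C^{-1}$, we have $\|z'-z\|_{\bar C^{-1}}\le12\sqrt2\,\zeta\le17\zeta$. With (F2), this gives the first claim.

Put $Y_1=a\ip{\tilde g}{u-\bar z}$ and $Y_2=a\ip{g-\tilde g}{u-\bar z}$. By H\"older's inequality, the logarithm in the lemma is at most
\[
a\ip g{z-\bar z}+\tfrac13\log\E_\pi e^{-3Y_1}+\tfrac13\log\E_\pi e^{-3Y_2}+\tfrac13\log\E_\pi e^{-3\beta X_+}.
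\]
The first term is at most
\[
\zeta a\|g\|_{\bar C}\le\zeta\bigl(\zeta+a\sqrt\omega\|g-\tilde g\|\bigr)\le\tfrac32\zeta^2+\tfrac12a^2\omega\|g-\tilde g\|^2 .
\]
The standard deviation of $Y_1$ is at most $\zeta$, so the second term is at most $3\zeta^2$ by~\eqref{eq:lc}. The third is at most $\frac32a^2\omega\|g-\tilde g\|^2$ by (F2).

It remains to bound the fourth term by $-(1-\beta)/30$. This is clear if $m=0$. Otherwise $X$ has standard deviation $\varsigma>0$ under $\pi$, and
\[
m\le X(z')-X(z)\le17\zeta\varsigma,\qquad X(\bar z)\ge X(z')-18\zeta\varsigma\ge-18\zeta\varsigma .
\]
By~\eqref{eq:lc}, with probability at least $1/5$ we have $X\ge(\frac16-18\zeta)\varsigma\ge\varsigma/7\ge80m$. On this event, $3\beta X_+\ge100\beta m=1-\beta$. Therefore
\[
\E_\pi e^{-3\beta X_+}\le1-\tfrac15\bigl(1-e^{-(1-\beta)}\bigr)\le1-\frac{1-\beta}{10}.\qedhere
\]
\end{proof}

Put $\chi=\frac{N-s}{s(N-1)}$, with $\chi=0$ if $s=N$. Note that $\chi\le1/s$.

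\begin{lemma}[Cohort Sampling]\label{lem:sampling}
Let $Y_1,\dots,Y_N$ be independent random vectors, independent of $S$, with $\Var(Y_i)\le b^2$. Then $\frac1s\sum_{i\in S}Y_i$ has mean $\frac1N\sum_i\E Y_i$ and variance at most $\frac\chi N\sum_i\|\E Y_i\|^2+b^2/s$.
\end{lemma}
\begin{proof}
Given $S$, the variance is at most $b^2/s$. The conditional mean is an average of $s$ of the vectors $\E Y_i$, drawn without replacement. Its variance is $\chi$ times their population variance.
\end{proof}

\begin{lemma}[Majority Rule]\label{lem:majority}
Let $\tilde g$ be selected by the majority rule from $n\ge5$ independent vectors with common mean $\bar g$ and variance at most $V$. Then
\[
\E\bigl(\|\tilde g-\bar g\|^2-144V\bigr)_+\le144\cdot2^{-n}V .
\]
\end{lemma}
\begin{proof}
Assume $V>0$. Suppose more than half of the vectors lie within $t$ of $\bar g$. Then the selected ball has radius at most $2t$ and contains one of them, so $\|\tilde g-\bar g\|\le3t$. Take $t^2=4Vu$ with $u\ge1$. Chebyshev's inequality and a union bound over subsets give
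\[
\Prob\bigl(\|\tilde g-\bar g\|^2>36Vu\bigr)\le2^n(4u)^{-n/2}=u^{-n/2}.
\]
The expectation is therefore at most $36V\int_4^\infty u^{-n/2}\,du\le144\cdot2^{-n}V$.
\end{proof}

\section{Convergence of \alg under ASC}\label{app:upper}

\textbf{Notation for one stage.} Fix a stage, and put $\phi=s/N$ and $\delta(u)=\bar f(u)-\bar f(x^*)$. Since $\chi/\phi\le2(N-s)/s^2$, the choice~\eqref{eq:params} ensures
\begin{equation}\label{eq:small}
\tau\le\frac\phi4,\qquad \frac{\chi\kappa}{T^2}\le2^{-21}\phi,\qquad \frac{\eta^2\omega\sigma^2}s\le2^{-15}.
\end{equation}
Define
\[
H=\frac1N\sum_i\|\lambda_i-\nabla f_i(w)\|^2,\qquad A=\frac{2^{14}\chi}{\phi\mu T^2}\le\frac1{128L},\qquad \Psi=\delta(x)+\delta(w)+AH .
\]
Let $\Sigma$ have the eigenvectors of $M$ and the eigenvalues $\omega\min\{1,\mu T^2/\nu_k\}$. Then
\begin{equation}\label{eq:Sigma}
\Sigma\preceq\omega I,\qquad \Sigma M\Sigma\preceq(T/\eta)\,\Sigma,\qquad \log\det(\omega\Sigma^{-1})\le T .
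\end{equation}
With $Q=\mathcal N(x^*,\Sigma)$, the Lyapunov function is
\[
W=1+\KL(Q\,\|\,\pi)+\eta T\,\Psi .
\]
Each update adds a convex function to $-\log\pi$, so $\pi$ remains $1/\omega$-strongly log-concave throughout the stage.

Consider one iteration. Let $\mathcal F$ be the history up to the choice of $(z,C)$, and let $\mathcal G$ also include the pilot rounds. A superscript $+$ denotes the value obtained by completing the iteration, regardless of the coin in line~\ref{line:stop}.

\begin{lemma}[One Iteration]\label{lem:step}
We have
\[
\E[W^+\mid\mathcal F]\le(1+2^{-n}\kappa)W-\zeta^2+\Bigl(2-\frac\eta2\Psi\Bigr)\E[\alpha\mid\mathcal F].
\]
\end{lemma}

\begin{proof}
Until the last part of the proof, $\E$ and $\Var$ are conditional on $\mathcal G$, so $\alpha,a,z',y$ are fixed. We abbreviate $\ell_i(\cdot\,;\xi_i)$ to $\ell_i$. Put $\tilde e=\tilde g-\nabla\bar f(p)$ and $\bar m=\E m=aTD_{\bar f}(y,p)$. Also put
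\[
G=\frac1N\sum_i\bigl(\|\nabla f_i(p)-\nabla f_i(w)\|^2+\|\nabla f_i(p)-\nabla f_i(x)\|^2\bigr),\qquad V=2\chi(H+G)+\frac{\sigma^2}s .
\]
By Lemma~\ref{lem:sampling}, $g$ has mean $\nabla\bar f(p)$ and variance at most $V$. Given $\mathcal F$, the same is true of each pilot vector.

\medskip\noindent\textbf{The density.}
Let $F_p$ and $F_y$ be the tangent planes of $F$ at $p$ and $y$. Let $P(u)=\tau u+\rho w+(1-\tau-\rho)x$, so that $P(z)=p$ and $P(z')=y$. Then
\begin{equation}\label{eq:X}
X(u)=aT\bigl[F_y(P(u))-F_p(P(u))\bigr].
\end{equation}
In particular, $X(z)=-aTD_F(p,y)\le0\le m=X(z')$, so Lemma~\ref{lem:key} applies. The change in relative entropy equals
\[
\log Z+a\ip g{x^*-z}+\beta\int X_+\,dQ,
\]
and $\int X_+\,dQ\le X(x^*)_++\frac a2\|v\|_\Sigma$. Since $\E\|g-\tilde g\|^2\le V+\|\tilde e\|^2$, we obtain
\begin{equation}\label{eq:KL}
\begin{aligned}
\E\,\KL(Q\|\pi^+)-\KL(Q\|\pi)\le{}&a\ip{\nabla\bar f(p)}{x^*-z}+\E[\beta X(x^*)_+]+\frac a2\E[\beta\|v\|_\Sigma]\\
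&+5\zeta^2+2a^2\omega(V+\|\tilde e\|^2)-\frac{\E[1-\beta]}{30}.
\end{aligned}
\end{equation}

\noindent\textbf{The objective values.}
For a convex differentiable $f$, let
\[
\Gamma_f(u)=\tau D_f(x^*,u)+\rho D_f(w,u)+(1-\tau-\rho)D_f(x,u).
\]
Expanding the divergences gives
\[
\delta(p)=\tau\ip{\nabla\bar f(p)}{z-x^*}+\rho\,\delta(w)+(1-\tau-\rho)\delta(x)-\Gamma_{\bar f}(p).
\]
Next, $a\|\tilde g\|_C=\zeta$ whenever $\alpha<1$, so always $a^2\|\tilde g\|_C^2\ge(1-\alpha)\zeta^2$. With Young's inequality and $C\preceq2\omega I$, this yields
\[
aT\bigl(\bar f(y)-\bar f(p)\bigr)=-12a^2\ip{\tilde g-\tilde e}{C\tilde g}+\bar m\le-6(1-\alpha)\zeta^2+12a^2\omega\|\tilde e\|^2+\bar m .
\]
The updates of $x$ and $w$ satisfy
\begin{align*}
\delta(x^+)&\le(1-\alpha)\delta(x)+\alpha\delta(p)+\alpha\beta\bigl(\bar f(y)-\bar f(p)\bigr),\\
\E\,\delta(w^+)&=\delta(w)+\alpha(\rho+\tau/2)\bigl(\delta(x)-\delta(w)\bigr).
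\end{align*}
Combine these four relations, using $\beta(1-\alpha)\ge1-\alpha-(1-\beta)$ and $\beta\le1$:
\begin{equation}\label{eq:values}
\begin{aligned}
&\eta T\,\E\bigl[\delta(x^+)+\delta(w^+)-\delta(x)-\delta(w)\bigr]\\
&\quad\le-\frac a2\bigl(\delta(x)+\delta(w)\bigr)+a\ip{\nabla\bar f(p)}{z-x^*}-aT\,\Gamma_{\bar f}(p)\\
&\qquad-6\zeta^2+6\zeta^2\bigl(\alpha+\E[1-\beta]\bigr)+12a^2\omega\|\tilde e\|^2+\bar m\,\E\beta .
\end{aligned}
\end{equation}

\noindent\textbf{The cut at $x^*$.}
By~\eqref{eq:X}, $X(x^*)=aT(\Gamma_F(p)-\Gamma_F(y))$. Hence
\begin{equation}\label{eq:cutid}
\beta X(x^*)_+-aT\,\Gamma_F(p)=-aT\bigl[(1-\beta)\Gamma_F(p)+\beta\min\{\Gamma_F(p),\Gamma_F(y)\}\bigr].
\end{equation}
Let
\[
\hat G(u)=\frac1s\sum_{i\in S}\bigl(\|\nabla\ell_i(u)-\nabla\ell_i(w)\|^2+\|\nabla\ell_i(u)-\nabla\ell_i(x)\|^2\bigr).
\]
Since $1-\tau-\rho\ge\rho$, fact (F1) gives $\Gamma_F(u)\ge\frac\rho{2L}\hat G(u)$. It also gives $\hat G(p)\le2\hat G(y)+8LD_F(y,p)$. The bracket in~\eqref{eq:cutid} is therefore at least
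\[
\frac\rho{4L}\hat G(p)-2\rho\beta D_F(y,p).
\]
Now $\E\,\Gamma_F(p)=\Gamma_{\bar f}(p)$, and $\E\,\hat G(p)\ge G$ by Jensen's inequality. Using $\rho/(4L)\ge4A\phi$ and $2\rho\le1/4$, we get
\begin{equation}\label{eq:cut}
\E[\beta X(x^*)_+]-aT\,\Gamma_{\bar f}(p)\le-4aTA\phi\,G+\tfrac14\E[\beta m].
\end{equation}

\noindent\textbf{The control variates.}
For $u\in\{w,x\}$, convexity of the squared norm gives
\[
\E\frac1N\sum_i\|\lambda_i^+-\nabla f_i(u)\|^2\le(1-\alpha\phi)\frac1N\sum_i\|\lambda_i-\nabla f_i(u)\|^2+\alpha\phi(G+\sigma^2).
\]
The average on the right equals $H$ for $u=w$ and is at most $3H+3G$ for $u=x$. The anchor moves to $x$ independently, with probability at most $\alpha\phi/4$. Thus
\[
\E H^+\le H+\alpha\phi\bigl(-\tfrac12H+2G+\sigma^2\bigr).
\]
We have $T\phi\ge4$ and $aTA\phi=2^{14}\alpha\eta^2\omega\chi$. By $\chi\le1/s$ and~\eqref{eq:small}, it follows that
\begin{equation}\label{eq:H}
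\begin{aligned}
\eta TA(\E H^+-H)-4aTA\phi\,G&\le-\frac a2AH-2^{14}\alpha\eta^2\omega\chi\Bigl(\frac{H+G}4-\sigma^2\Bigr)\\
&\le-\frac a2AH-2^{11}\alpha\eta^2\omega V+\alpha .
\end{aligned}
\end{equation}

\noindent\textbf{Fluctuations of the cut.}
Put $D=D_{\bar f}(y,p)$ and $U=a^2\omega(2\chi LD+4\sigma^2/s)$. By~\eqref{eq:small},
\[
U=2\alpha\bar m\frac{\chi\kappa}{T^2}+4\alpha^2\frac{\eta^2\omega\sigma^2}s\le\alpha\bar m+\frac{\alpha^2}4 .
\]
Lemma~\ref{lem:sampling} and (F1) give $a^2\omega\Var(v)\le U$.

To bound $\Var(m)$, note that $0\le D_{f_i}(y,p)\le\frac L2\|y-p\|^2$. Also,
\[
D_{\ell_i}(y,p)=\int_0^1\ip{\nabla\ell_i(p+t(y-p))-\nabla\ell_i(p)}{y-p}\,dt
\]
has standard deviation at most $2\sigma\|y-p\|$. Since $T\|y-p\|=\|z'-z\|\le17\zeta\sqrt\omega$, Lemma~\ref{lem:sampling} gives
\[
\Var(m)\le(17\zeta)^2U\le(17\zeta)^2\alpha(1+\bar m).
\]
Subtracting the constant $1/(1+100\bar m)$ from $\beta$ does not change $\E[\beta(\bar m-m)]$. Therefore
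\begin{equation}\label{eq:beta}
\bar m\,\E\beta-\E[\beta m]=\E\frac{100(m-\bar m)^2}{(1+100m)(1+100\bar m)}\le100(17\zeta)^2\alpha\le\frac\alpha{1000}.
\end{equation}

Let $\bar v=\E v=\nabla\bar f(y)-\nabla\bar f(p)$. For every vector $b$, the curvature bound gives
\[
0\le D_{\bar f}(y-b,p)\le D-\ip{\bar v}b+\tfrac12\|b\|_M^2 .
\]
Take $b=(\eta/T)\Sigma\bar v$ and use~\eqref{eq:Sigma}. This gives $\|\bar v\|_\Sigma^2\le2TD/\eta$, that is, $a^2\|\bar v\|_\Sigma^2\le2\alpha\bar m$. Since $\Sigma\preceq\omega I$,
\[
a^2\E\|v\|_\Sigma^2\le2\alpha\bar m+U\le4\alpha\bar m+\alpha^2/4 .
\]
By Cauchy--Schwarz and $\beta^2\le\beta\le1$,
\begin{equation}\label{eq:blob}
\frac a2\E[\beta\|v\|_\Sigma]\le\sqrt{\alpha\bar m\,\E\beta}+\frac\alpha4\le\frac12\bar m\,\E\beta+\frac34\alpha .
\end{equation}

\noindent\textbf{Summation.}
Add~\eqref{eq:KL}, \eqref{eq:values}, \eqref{eq:cut} and~\eqref{eq:H}. The inner products with $z-x^*$ cancel. Then apply~\eqref{eq:blob}, \eqref{eq:beta} and the identity $\beta m=(1-\beta)/100$. The coefficient of $\E[1-\beta]$ becomes
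\[
\frac1{100}\Bigl(\frac32+\frac14\Bigr)+6\zeta^2-\frac1{30}<0 .
\]
The constant multiples of $\alpha$ total $(1+\frac34+\frac3{2000}+6\zeta^2)\alpha\le2\alpha$. Thus
\[
\E[W^+\mid\mathcal G]\le W-\zeta^2+\Bigl(2-\frac\eta2\Psi\Bigr)\alpha+\eta^2\omega\bigl(2\alpha^2V+14\alpha^2\|\tilde e\|^2-2^{11}\alpha V\bigr).
\]

\noindent\textbf{The pilot error.}
Since $\alpha\le1$ and $2+14\cdot144\le2^{11}$, the last parenthesis is at most $14(\|\tilde e\|^2-144V)_+$. By Lemma~\ref{lem:majority}, its expectation given $\mathcal F$ is at most $2^{11-n}V$. It remains to show that $\eta^2\omega V\le2^{-11}\kappa W$.

The variational formula for relative entropy and (F2) give
\[
\ip b{x^*-\bar z}\le\KL(Q\|\pi)+\omega\|b\|^2/2\qquad\text{for all }b .
\]
Hence $\|\bar z-x^*\|^2\le2\omega\KL(Q\|\pi)$, and so $\|z-x^*\|^2\le4\omega W$. By ASC, both $\|x-x^*\|^2$ and $\|w-x^*\|^2$ are at most $2\Psi/\mu\le2\omega W$. The points $p,x,w$ thus lie within $2\sqrt{\omega W}$ of $x^*$, which gives $G\le32L^2\omega W$. Finally, $W\ge\eta TAH\ge2^{14}\eta^2\omega\chi H$. With~\eqref{eq:small} and $W\ge1$, these bounds yield
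\[
\eta^2\omega V\le2^{-13}W+\frac{64\chi\kappa^2}{T^2}W+2^{-15}\le2^{-12}\kappa W .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $j<J$, let $\Psi^{(j)}$ be the value of $\Psi$ at the start of stage $j$, or $0$ if that stage is not reached. Let $\Psi^{(J)}$ be the value at the end of the last stage, or $0$ if the iteration cap stops the method. We show by induction that
\begin{equation}\label{eq:induction}
\eta_j\,\E\Psi^{(j)}\le32,\qquad j=0,\dots,J.
\end{equation}
For $j=0$, this follows from~\eqref{eq:Delta}.

Suppose~\eqref{eq:induction} holds for some $j<J$, and consider stage $j$. At its start, \eqref{eq:Sigma} and ASC give
\[
\KL(Q\|\pi)\le\frac{\|x-x^*\|^2}{2\omega}+\frac T2\le\eta T\Psi+\frac T2 .
\]
Let $I_t$ indicate that the stage starts its iteration number $t$, counted from $0$. Then $I_t=0$ for $t\ge t_{\max}$, and
\[
\E[I_0W_0]\le1+T/2+64T\le65T .
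\]
Since $W\ge0$, Lemma~\ref{lem:step} gives
\[
\E[I_{t+1}W_{t+1}]+\E\Bigl[I_t\Bigl(\zeta^2+\frac\eta2\alpha_t\Psi_t\Bigr)\Bigr]\le(1+2^{-n}\kappa)\E[I_tW_t]+2\E[I_t\alpha_t].
\]
The stage ends in iteration $t$ with probability $\E[I_t\alpha_t]/(40T)$. Hence $\sum_t\E[I_t\alpha_t]\le40T$. Divide the recursion by $(1+2^{-n}\kappa)^{t+1}$ and sum over $t<t_{\max}$. Since $(1+2^{-n}\kappa)^{t_{\max}}\le2$, we find
\begin{equation}\label{eq:stage}
\zeta^2\sum_t\E I_t+\frac\eta2\sum_t\E[I_t\alpha_t\Psi_t]\le2(65T+80T)=290T .
\end{equation}
Ending a stage does not change $x$, $w$ or the $\lambda_i$. The weight $A$ does not increase between stages, because $T_j$ is nondecreasing. Therefore
\[
\E\Psi^{(j+1)}\le\frac1{40T}\sum_t\E[I_t\alpha_t\Psi_t]\le\frac{16}{\eta_j}=\frac{32}{\eta_{j+1}},
\]
which completes the induction.

By~\eqref{eq:stage}, the expected total number of iterations is at most $3\cdot10^{10}\sum_{j<J}T_j$. The cap thus stops the method with probability at most $0.03$. By~\eqref{eq:induction}, $\E\Psi^{(J)}\le2^{-J}\Delta\le\epsilon/20$, so $\Prob(\Psi^{(J)}>\epsilon)\le0.05$. Outside these two events, $\delta(\hat x)\le\epsilon$.

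The method uses at most $(n+1)t_{\max}$ rounds. Since $\sum_{j<J}\eta_j\le1280/\epsilon$, we have $t_{\max}=\mathcal O(R_0)$ and $n=\mathcal O(\log(2\kappa R_0))$.
\end{proof}

\section{Complexity of Aggregated First-Order Methods}\label{app:lower}

Let $B$ be a $k\times k$ matrix of independent standard Gaussians, and let $b=e_1$. We use two published results. The first is $\Prob(\|B\|>3\sqrt k)\le e^{-k/2}$~\cite{ds}. The second is Edelman's limit law~\cite{edelman}: for every $t>0$,
\begin{equation}\label{eq:edelman}
\lim_{k\to\infty}\Prob\bigl(\sqrt k\,\smin(B)\le t\bigr)=1-e^{-t-t^2/2}.
\end{equation}
Put $C_0=2\cdot10^4$. Call $B$ \emph{regular} if $\|B\|\le3\sqrt k$ and $\smin(B)\ge1/(C_0\sqrt k)$. For large $k$, regularity fails with probability at most $10^{-4}$.

\begin{lemma}\label{lem:matvec}
There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$. Let a randomized algorithm compute $\hat x$ from at most $k/2$ adaptive matrix--vector products with $B$ or $B^\top$, and let $x^*=B^{-1}b$. Then, with probability at least $1/2000$, the matrix $B$ is regular and $\|\hat x-x^*\|>\frac12\|x^*\|$.
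\end{lemma}

\begin{proof}
Fix the randomness of the algorithm. After each product $Bu$, also reveal $B^\top Bu$. At the end, $B$ is known on a subspace $\mathcal R$, and $B^\top$ is known on a subspace $\mathcal L\supseteq B\mathcal R$ of dimension at most $k/2$. Reveal further products with $B^\top$ until $\dim\mathcal L=\lfloor k/2\rfloor$.

Each observation is a linear function of $B$, chosen on the basis of earlier observations. By successive Gaussian conditioning, the unobserved block $B'=\Pi_{\mathcal L^\perp}B|_{\mathcal R^\perp}$ is a standard Gaussian map given the transcript.

The subspace $\mathcal K=\ker(\Pi_{\mathcal L}B)$ is known, and almost surely it has dimension $\lceil k/2\rceil$. For $u\in\mathcal K$ we have $Bu=B'\Pi_{\mathcal R^\perp}u$, because $B\mathcal R\subseteq\mathcal L$. As $B$ is invertible, $\Pi_{\mathcal R^\perp}$ is injective on $\mathcal K$. Since $\|u\|\ge\|\Pi_{\mathcal R^\perp}u\|$, it follows that
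\[
\smin(B)\le\smin\bigl(B'|_{\Pi_{\mathcal R^\perp}\mathcal K}\bigr).
\]
The map on the right is conditionally a square Gaussian matrix of size $\lceil k/2\rceil$.

Fix $t=1/200$, and let $\mathcal A$ be the event $\sqrt k\,\smin(B)\le t$. For large $k$, \eqref{eq:edelman} gives
\[
\Prob(\mathcal A\mid\text{transcript})\ge t/2,\qquad \Prob(\mathcal A)\le2t .
\]
Let $u_{\min}$ be the left singular vector for $\smin(B)$. Up to sign, it is uniform on the sphere and independent of the singular values. Thus $\Prob(|\ip{u_{\min}}b|\le12t/\sqrt k)\le12t$. Since $\|x^*\|\ge|\ip{u_{\min}}b|/\smin(B)$,
\[
\Prob(\mathcal A,\ \|x^*\|\le12)\le24t^2 .
\]

If $\Prob(\|\hat x\|\le6)\ge1/2$, these bounds give
\[
\Prob(\|\hat x\|\le6,\ \|x^*\|>12)\ge t/4-24t^2\ge1/1600 .
\]
Otherwise, note that $1/\|x^*\|$ is the distance from the first row of $B$ to the span of the other rows. It is distributed as $|\mathcal N(0,1)|$, so $\Prob(\|x^*\|\le4)\ge0.8$. Hence $\Prob(\|\hat x\|>6,\ \|x^*\|\le4)\ge0.3$.

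In both cases, $\|\hat x-x^*\|>\frac12\|x^*\|$ with probability at least $1/1600$. Excluding irregular matrices leaves probability at least $1/2000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use three families of instances.

\medskip\noindent\textbf{One unseen client.}
In dimension one, let $f_1(x)=\frac\mu2(x\mp N)^2$ with a random sign, and let $f_i(x)=\frac\mu2x^2$ for $i>1$. Then $x^*=\pm1$. If $R<N/(2s)$, client $1$ is never sampled with probability at least $1/2$. The method then fails with overall probability at least $1/4$. Hence $R\ge N/(2s)$.

\medskip\noindent\textbf{One difficult client.}
Let $k=\min\{q,\lfloor\sqrt{\kappa/N}/(3C_0)\rfloor\}$, and suppose $k\ge k_0$. On $\R^k$, put $f_1(x)=\frac L{18k}\|Bx-b\|^2$ and $f_i=0$ for $i>1$. For regular $B$, all clients are $L$-smooth and have rank at most $q$. The strong convexity constant of $\bar f$ is at least $L/(9C_0^2k^2N)\ge\mu$.

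Each time client $1$ is sampled, four products reveal everything it computes. If $R\le kN/(32000s)$, it is sampled more than $k/8$ times with probability at most $1/4000$. Stop the simulation if this happens, and apply Lemma~\ref{lem:matvec}. On some regular $B$, the method fails with probability at least $1/4000>10^{-4}$. Hence $R>kN/(32000s)$.

\medskip\noindent\textbf{Rows spread over many clients.}
Let $k=\lfloor\min\{\sqrt\kappa,(q\kappa)^{1/3},d\}/(6C_0)\rfloor$, and suppose $k\ge k_0$. Split the rows of $(B,b)$ into $l=\lceil k/q\rceil\le N$ blocks $(B_j,b_j)$, each with at most $q$ rows. For each $j$, give $\lfloor N/l\rfloor\ge N/(2l)$ clients the objective $\frac L{18k}\|B_jx-b_j\|^2$. Give the remaining clients the zero function. For regular $B$, the minimizer is $B^{-1}b$, and the strong convexity constant of $\bar f$ is at least
\[
\frac L{18C_0^2k^2l}\ge\frac L{18C_0^2(k^2+k^3/q)}\ge\mu .
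\]
The products of $B$ with the broadcast points determine every scalar the server receives. A linear combination of evaluated gradients has the form $B^\top u$, where $u$ is already known. A round therefore costs at most four products. Lemma~\ref{lem:matvec} gives $R>k/8$.

\medskip
If $k<k_0$ in the second or third family, the corresponding term of the theorem is $\mathcal O(N/s)$ and is covered by the first family. Taking the largest of the three bounds proves the theorem.
\end{proof}

\end{document}
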